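\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\title{The Exact Trade-off for Hypothesis Testing under Maximal Leakage on All Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest type-II error exponent of a binary hypothesis test under a maximal leakage constraint of $l$ bits is determined for every finite source alphabet, every output alphabet size and every $l$. Liao, Sankar, Calmon and Tan solved this problem for binary sources and approximated it in two extreme regimes for larger alphabets. With enough output symbols, the optimum is the linear interpolation, in $2^l$, of the utilities of the best likelihood-ratio quantizers. With any number of output symbols, it is attained by mixing two interlacing quantizers and is computed by an explicit polynomial-time recursion. Both statements hold for all $f$-divergences. They follow from a structural result: every mechanism is dominated, in Blackwell's sense, by one that adds uniform noise to a monotone score. The exact exponent of fully interactive protocols is also found, for every type-I error level.
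\end{abstract}

\section{Introduction}
A respondent who randomizes her record before releasing it protects herself, but she also weakens the statistical test for which the record was collected. Liao \textit{et al.}~\cite{Liao} posed this privacy-utility trade-off (PUT) for binary hypothesis testing. They measured privacy by the maximal leakage (ML) of Issa \textit{et al.}~\cite{Issa} and utility by the type-II error exponent. Their main theorem \cite[Thm.~2]{Liao} gives the PUT for two source symbols and two output symbols. For larger alphabets they replaced the objective by a quadratic approximation near zero leakage and by a linear one near full leakage.

We know of no later exact solution, although several neighboring problems have been solved. Wu \textit{et al.}~\cite[Thm.~1]{Wu} showed that a mixture of two deterministic mechanisms is optimal under ML for \emph{linear} costs of ``staircase nondecreasing'' type. A divergence is not linear, and its linearizations are in general not of that type. ML with a distortion criterion is treated in~\cite{Saeidian}, and pointwise maximal leakage in~\cite{Grosse}. For testing without privacy, Tsitsiklis~\cite{Tsitsiklis} proved that likelihood-ratio quantizers are optimal for a given number of outputs. For testing under local differential privacy, Ghazi \textit{et al.}~\cite{Ghazi}, building on \cite{Kairouz,Pensia}, showed that one such quantizer followed by randomized response is optimal, and found it by dynamic programming.

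We solve the problem of \cite{Liao} for all alphabet sizes and leakage levels, and for every $f$-divergence (Theorem~\ref{thm:main}). The solution rests on a reduction to additive uniform noise that is valid for all tests at all sample sizes (Theorem~\ref{thm:window}). When the output alphabet is unrestricted and the likelihood ratios are distinct, we describe \emph{all} optimal mechanisms (Theorem~\ref{thm:all}). Exact closed forms replace both approximations of \cite{Liao}. One of them contains the binary theorem as a special case, and the other shows that the quadratic approximation can be off by an unbounded factor at every small leakage level. Finally, we remove the restriction to memoryless mechanisms (Theorem~\ref{thm:interactive}).

\textbf{Notation:} Distributions are row vectors, and $\bW_j$ is column $j$ of the matrix $\bW$. The column vector $\one_{\cS}$ is the indicator of the set $\cS$, and $\be_i=\one_{\{i\}}$. For source symbols, $(a,b]$ denotes the interval $\{a+1,\dots,b\}$, which is empty if $a=b$. Vector inequalities are entrywise, $x^+=\max\{x,0\}$, and logarithms have base $2$.

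\section{Problem Formulation}
The records $X_1,\dots,X_n$ are i.i.d.\ on $\mathcal{X}=\{1,\dots,M\}$, $M\geq2$, with distribution $\bp_1$ under $H_1$ and $\bp_2$ under $H_2$. As in \cite{Liao}, both distributions have full support. We label the symbols so that the likelihood ratios $r_i=p_{1i}/p_{2i}$ satisfy
\[
r_1\leq r_2\leq\dots\leq r_M .
\]
A \emph{mechanism} is an $M\times N$ row-stochastic matrix $\bW$, applied independently to each record. By the Chernoff--Stein lemma \cite[Chap.~11]{Cover}, the released data support the type-II error exponent $D(\bp_1\bW\|\bp_2\bW)$.

More generally, let $f:(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$. The \emph{ratio} of a nonzero column $\bw\geq\mathbf 0$ is $\bp_1\bw/\bp_2\bw$. Put $\phi(\mathbf 0)=0$ and
\[
\phi(\bw)=(\bp_2\bw)\,f\Big(\frac{\bp_1\bw}{\bp_2\bw}\Big),\qquad D_f(\bW)=\sum_j\phi(\bW_j).
\]
Thus $D_f(\bW)$ is the $f$-divergence between the two output distributions, and $f(t)=t\log t$ gives the error exponent.

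We say that $\bV$ \emph{dominates} $\bW$ if some stochastic matrix $\mathbf K$ satisfies $\bp_\nu\bV\mathbf K=\bp_\nu\bW$ for $\nu=1,2$. In that case any test on data released by $\bW$ can be simulated, with the same error probabilities, from data released by $\bV$. We use two known results.

\begin{proposition}\label{prop:known}
\mbox{}
\begin{enumerate}
\item \cite[Thm.~1]{Issa} The ML of $\bW$ is $\log\Lambda(\bW)$, where $\Lambda(\bW)=\sum_j\max_iW_{ij}$.
\item (Blackwell's theorem \cite{Blackwell} for two hypotheses.) $\bV$ dominates $\bW$ if and only if $D_f(\bV)\geq D_f(\bW)$ for every convex $f$ as above.
\end{enumerate}
\end{proposition}

Let $f'$ be the right derivative of $f$, and let $\tau(r,t)=f(t)+f'(t)(r-t)$ be the tangent at $t$ evaluated at $r$.

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{enumerate}
\item $\phi$ is positively homogeneous and subadditive. If $f$ is strictly convex, $\phi$ is additive on a sum of nonzero columns only when they have the same ratio.
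\item Every $\bw\geq\mathbf 0$ is a sum of \emph{layers} $x_a\one_{\cS_a}$, with distinct nonempty sets $\cS_a$, weights $x_a>0$ and $\sum_ax_a=\max_iw_i$. Splitting all columns of a mechanism into layers preserves $\Lambda$ and does not decrease $D_f$.
\item For fixed $r$, the map $t\mapsto\tau(r,t)$ is nondecreasing on $(0,r]$ and nonincreasing on $[r,\infty)$.
\item For any $t_1,\dots,t_N>0$ and any $M\times N$ mechanism $\bV$,
\begin{equation}\label{eq:T}
T(\bV)\triangleq\sum_{i,j}p_{2i}V_{ij}\,\tau(r_i,t_j)\leq D_f(\bV).
\end{equation}
Equality holds if each nonzero $\bV_j$ has ratio $t_j$. For strictly convex $f$, it holds only then.
\end{enumerate}
\end{lemma}
These elementary facts are proved in Appendix~\ref{app:basic}.

\subsection{Privacy-Utility Trade-off}
Throughout, we write
\[
L=2^l=k+\theta,\qquad k=\lfloor L\rfloor,\quad 0\leq\theta<1 .
\]
The PUT with $N$ output symbols is
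\begin{equation}\label{eq:put}
U_N(L)=\max\big\{D_f(\bW):\ \bW\text{ is an }M\times N\text{ mechanism},\ \Lambda(\bW)\leq L\big\}.
\end{equation}
The problem of \cite{Liao} is the case $N=M$, $f(t)=t\log t$. Since $\Lambda(\bW)\leq N$, we assume $1\leq L\leq N$. Mechanisms with fewer than $N$ columns are padded with zero columns.

Our first result reduces the feasible set of \eqref{eq:put} to a simple family. Take scores $\bg$ and cut points $\bc$ such that
\begin{equation}\label{eq:cg}
0\leq g_1\leq\dots\leq g_M\leq L-1,\qquad 0=c_0\leq c_1\leq\dots\leq c_N=L,\qquad c_j-c_{j-1}\leq1 .
\end{equation}
On input $i$, the \emph{window mechanism} $\bW(\bc,\bg)$ adds noise uniform on $[0,1)$ to $g_i$ and reports the segment $[c_{j-1},c_j)$ containing the sum. Its entries are
\begin{equation}\label{eq:window}
W_{ij}(\bc,\bg)=\big(\min\{c_j,g_i+1\}-\max\{c_{j-1},g_i\}\big)^+ .
\end{equation}
Every entry of column $j$ is at most $c_j-c_{j-1}$, so $\Lambda(\bW(\bc,\bg))\leq L$.

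\begin{theorem}\label{thm:window}
Every $M\times N$ mechanism with $\Lambda(\bW)\leq L$ is dominated by a window mechanism $\bW(\bc,\bg)$ satisfying \eqref{eq:cg}.
\end{theorem}

The proof is in Appendix~\ref{app:window}, and we sketch it here. We order the outputs by their ratios and linearize $D_f$ at $\bW$. By Lemma~\ref{lem:basic}, each input then has a single-peaked preference over the outputs, so its row can be packed into a window without loss. A rearrangement makes the windows monotone. Neither operation depends on $f$, which yields domination.

The packing step is the greedy assignment behind the integrality of the $k$-median linear program on a line \cite[Lem.~9]{Hajiaghayi}; see also \cite{Peters} for single-peaked preferences. Uniform noise is shown to minimize ML in a different setting, additive masking under a moment budget, in \cite{Paakkonen}.

\section{Trade-off for Arbitrary Alphabets}
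An \emph{$m$-quantizer} is a partition of $\mathcal X$ into at most $m$ intervals, called cells. We identify it with the mechanism that reports the cell of the input. The best utility of an $m$-quantizer is
\[
Q_m=\max_{0=s_0\leq s_1\leq\dots\leq s_m=M}\ \sum_{j=1}^m\phi\big(\one_{(s_{j-1},s_j]}\big),
\]
which the usual dynamic program computes in $O(mM^2)$ steps (cf.~\cite{Kurkoski}). For all $L\geq1$, define
\[
\bar Q(L)=(1-\theta)Q_k+\theta Q_{k+1}.
\]

We also need mixtures that save output symbols. Let $\theta>0$, and set $\omega_m=\theta$ for odd $m$ and $\omega_m=1-\theta$ for even $m$. Given integers $0=s_{-1}=s_0\leq s_1\leq\dots\leq s_{2k}=s_{2k+1}=M$, form the columns
\begin{equation}\label{eq:columns}
\bv_m=\omega_m\one_{(s_{m-2},s_m]},\qquad m=1,\dots,2k+1 .
\end{equation}
The odd columns are a $(k+1)$-quantizer used with probability $\theta$. The even columns are a $k$-quantizer used with probability $1-\theta$, and the thresholds of the two quantizers interlace. For example, $M=4$, $k=2$ and $(s_1,s_2,s_3)=(1,2,3)$ give
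\[
\begin{bmatrix}
\theta&1-\theta&0&0&0\\
0&1-\theta&\theta&0&0\\
0&0&\theta&1-\theta&0\\
0&0&0&1-\theta&\theta
\end{bmatrix}.
\]
For $0\leq d\leq k$, let $\mathcal V_d$ be the finite set of mechanisms obtained from \eqref{eq:columns}, for any thresholds, by replacing $d$ disjoint pairs of consecutive columns by their sums.

For integers $0\leq a\leq b\leq M$, set $F_0^0(0,0)=0$, and set $F_m^h(a,b)=-\infty$ in all other cases with $m\leq0$ or $h<0$. For $m\geq1$ and $h\geq0$, let
\begin{equation}\label{eq:dp}
\begin{aligned}
F_m^h(a,b)=\max\Big\{&\max_{0\leq a'\leq a}\big[F_{m-1}^h(a',a)+\phi(\omega_m\one_{(a',b]})\big],\\
&\max_{0\leq a''\leq a'\leq a}\big[F_{m-2}^{h-1}(a'',a')+\phi(\omega_{m-1}\one_{(a'',a]}+\omega_m\one_{(a',b]})\big]\Big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
The following hold for all $M$ and $N$, all $L=k+\theta\in[1,N]$ and all convex $f$.
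\begin{enumerate}
\item We have
\begin{equation}\label{eq:bound}
U_N(L)\leq(1-\theta)Q_k+\theta Q_{k+1},
\end{equation}
with equality if $\theta=0$ or $N\geq\min\{2k,M\}+1$.
\item If $\theta>0$ and $d=(2k+1-N)^+$, then
\begin{equation}\label{eq:exact}
U_N(L)=\max_{\bV\in\mathcal V_d}D_f(\bV)=F_{2k+1}^d(M,M).
\end{equation}
The value and an optimal mechanism are found with $O(k(d+1)M^4)$ arithmetic operations and evaluations of $f$.
\item Let $u$ be any quasi-convex function of the mechanism such that $u(\bV)\geq u(\bW)$ whenever $\bV$ dominates $\bW$. Over the feasible set of \eqref{eq:put}, $u$ is maximized by a $k$-quantizer if $\theta=0$, and by a member of $\mathcal V_d$ if $\theta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its main step rounds the scores and the cut points of a window mechanism to the grid $\mathbb Z+\{0,\theta\}$, using one random monotone map for both. The map is a two-level variant of systematic sampling \cite{Madow}. The rounded mechanisms average to the original one, and each of them meets the same leakage and output constraints.

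\begin{remark}
For the problem of \cite{Liao}, where $N=M$, part 1 gives $U_M(L)=\bar Q(L)$ for all $L\leq\lceil M/2\rceil$ and all integer $L\leq M$. Part 2 covers every remaining leakage level. Part 3 applies, for example, to the Chernoff information, which is convex in $\bW$ and governs the Bayesian error exponent.
\end{remark}

The next theorem identifies all cases of equality in \eqref{eq:bound}.

\begin{theorem}\label{thm:all}
Let $f$ be strictly convex, $r_1<\dots<r_M$ and $1\leq L\leq M$. A mechanism with $\Lambda(\bW)\leq L$ has $D_f(\bW)=\bar Q(L)$ if and only if, after zero columns are deleted and proportional columns are added together, it has the following form up to a column permutation.
\begin{quote}
Independently of $X$, draw a random partition that is an optimal $k$-quantizer with probability $1-\theta$ and an optimal $(k+1)$-quantizer with probability $\theta$. Release the cell that contains $X$.
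\end{quote}
In particular, for $\theta>0$, equality holds in \eqref{eq:bound} if and only if some optimal $k$-quantizer and some optimal $(k+1)$-quantizer have at most $N$ distinct cells between them.
\end{theorem}

The proof, in Appendix~\ref{app:all}, uses an exchange argument to show that each nonzero column is a multiple of the indicator of an interval. We now turn to the two regimes that were approximated in \cite{Liao}.

\subsection{Exact Solution in the High Privacy Regime}
Let $\Delta(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Since $Q_1=0$, part 1 of Theorem~\ref{thm:main} gives the following at once.

\begin{corollary}\label{cor:privacy}
For $N\geq3$ and $0\leq l\leq1$, the optimal error exponent is
\[
(2^l-1)\max_{1\leq s<M}\Delta\Big(\sum_{i\leq s}p_{1i},\ \sum_{i\leq s}p_{2i}\Big).
\]
An optimal mechanism reports whether $X\leq s$, for a maximizing $s$, with probability $2^l-1$. Otherwise it reports an erasure.
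\end{corollary}

\begin{remark}
The mechanism obtained from the quadratic approximation in \cite[Thm.~3]{Liao} also has this form, but it always cuts the alphabet at likelihood ratio $1$. This can cost an arbitrarily large factor. Take $\bp_1=(\frac14,\frac12,\frac14)$ and $\bp_2=(\frac34-\eta,\frac14,\eta)$, with $0<\eta<\frac18$ and $0<l\leq1$. The exponent of that mechanism is $(2^l-1)\Delta(\frac34,\frac14+\eta)$, and the approximate value in \cite[Thm.~3]{Liao} is $\frac12(2^l-1)(1-2\eta)^2$. Both are less than $2^l-1$. The optimum is at least $(2^l-1)\Delta(\frac14,\eta)$, and $\Delta(\frac14,\eta)\to\infty$ as $\eta\to0$. These ratios do not depend on $l$, so the approximation is in general not tight as $l\to0$.
\end{remark}

\subsection{Exact Solution in the High Utility Regime}
Define the loss of a column by $\delta(\bw)=\sum_iw_i\phi(\be_i)-\phi(\bw)$. Let $D_f(\mathbf I)$ be the utility of the identity mechanism, that is, the $f$-divergence between $\bp_1$ and $\bp_2$.

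\begin{corollary}\label{cor:utility}
For $M-1\leq L\leq M$,
\begin{equation}\label{eq:high}
U_M(L)=D_f(\mathbf I)-\min_{|i-j|=1}\delta\big((M-L)\be_i+\be_j\big).
\end{equation}
For a minimizing pair $(i,j)$, it is optimal to replace $i$ by $j$ with probability $M-L$ and to leave the input unchanged in all other cases.
\end{corollary}

The proof is in Appendix~\ref{app:utility}. For $M=2$ and $f(t)=t\log t$, the range of $L$ is all of $[1,2]$, and the two pairs $(i,j)$ give the two mechanisms of \cite[Thm.~2]{Liao}.

With one more output symbol, Theorem~\ref{thm:main} gives
\[
U_{M+1}(L)=D_f(\mathbf I)-(M-L)\min_{i<M}\delta(\be_i+\be_{i+1}).
\]
Under the assumptions of Theorem~\ref{thm:all}, this strictly exceeds $U_M(L)$ for $M-1<L<M$, because optimal $(M-1)$- and $M$-quantizers have $M+1$ cells between them. Thus square mechanisms can be suboptimal under ML, whereas $M$ outputs always suffice under local differential privacy \cite{Kairouz}.

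\section{Trade-off for Interactive Protocols}
We now drop the restriction to memoryless mechanisms. Respondent $m$ holds $X_m$, an analyst holds no data, and each party has its own independent randomness. They write finitely many messages, from finite sets, on a public board. The messages so far determine who writes next. Each message may depend on the board and on the writer's data and randomness, and a party may write many times. The last message is the analyst's decision.

Let $\Pi$ be the whole transcript. The protocol is \emph{$l$-private} if, under each hypothesis and for each $m$, the channel from $X_m$ to $\Pi$ has ML at most $l$. For a memoryless mechanism, this is the constraint in \eqref{eq:put}. Let $\beta_n(l,\epsilon)$ be the infimum of the type-II error probability over all $l$-private protocols whose type-I error probability is at most $\epsilon$.

\begin{theorem}\label{thm:interactive}
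Let $f(t)=t\log t$. For all $l\geq0$ and $0<\epsilon<1$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(l,\epsilon)=\bar Q\Big(\frac{2^l-\epsilon}{1-\epsilon}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:interactive}. The converse combines a dual form of \eqref{eq:bound} with the standard product form of transcript probabilities \cite{BarYossef}. The achieving protocol aborts with probability close to $\epsilon$ and spends the saved leakage on the other runs. Salehkalaibar and Wigger \cite{Salehkalaibar} used this device under an expected rate constraint.

As $\epsilon\to0$, the exponent tends to $\bar Q(2^l)$. In that limit the memoryless mechanisms of Theorem~\ref{thm:main}, with at most $M+1$ outputs, are therefore optimal among all interactive protocols. Joseph \textit{et al.}~\cite{Joseph} proved a related statement on the order of the sample complexity under local differential privacy.

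\section{Concluding Remarks}
We have determined the PUT for binary hypothesis testing under ML on all finite alphabets, both for memoryless mechanisms with any number of outputs and for interactive protocols. On the basis of the binary case and two approximations, Liao \textit{et al.} were concerned that optimal ML mechanisms disclose part of the input with certainty. Theorem~\ref{thm:all} confirms this in an exact form: under its assumptions, every output of every mechanism attaining $\bar Q(L)$ amounts to a true statement that $X$ lies in a given interval. Our proofs use the linear order of the likelihood ratios, and we make no claim for three or more hypotheses.

\appendix
\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\begin{proof}
Homogeneity is clear. The rest of part 1 is Jensen's inequality and its equality case, since the ratio of a sum of columns is a weighted average of their ratios.

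For part 2, let $b_1<b_2<\cdots$ be the distinct positive entries of $\bw$, and let $b_0=0$. Take $\cS_a=\{i:w_i\geq b_a\}$ and $x_a=b_a-b_{a-1}$, and apply part 1.

For part 3, use the identity
\[
\tau(r,t')-\tau(r,t)=\big[f(t')-\tau(t',t)\big]+\big(f'(t')-f'(t)\big)(r-t').
\]
Both terms on the right are nonnegative when $t'$ lies between $t$ and $r$.

For part 4, let a nonzero column $\bV_j$ have ratio $t$. Since $\tau$ is affine in its first argument, this column contributes $(\bp_2\bV_j)\tau(t,t_j)$ to $T(\bV)$. It contributes $(\bp_2\bV_j)f(t)$ to $D_f(\bV)$. Finally, $\tau(t,t_j)\leq f(t)$, with equality if $t=t_j$, and only then if $f$ is strictly convex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}\label{app:window}
\begin{proof}
Let $t_j$ be the ratio of $\bW_j$, with $t_j=1$ for a zero column, and permute the columns so that $t_1\leq\dots\leq t_N$. Since $\Lambda(\bW)\leq L\leq N$, we can choose $y_j\in[\max_iW_{ij},1]$ with $\sum_jy_j=L$. Let $c_j=y_1+\dots+y_j$, and put $t(z)=t_j$ for $z\in[c_{j-1},c_j)$.

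Fix a convex $f$, define $T$ by \eqref{eq:T}, and let
\[
\Gamma_i(g)=\int_g^{g+1}\tau(r_i,t(z))\,dz,\qquad 0\leq g\leq L-1 .
\]
Then $T(\bW)=D_f(\bW)$, and $T(\bW(\bc,\bg))=\sum_ip_{2i}\Gamma_i(g_i)$ for any scores $\bg$.

\emph{Step 1: packing each row into a window.} Let
\[
z_i=\sum_{j:\,t_j\leq r_i}y_j,\qquad a_i=\sum_{j:\,t_j\leq r_i}W_{ij},\qquad g_i^0=z_i-a_i .
\]
Since $W_{ij}\leq y_j$, we have $a_i\leq z_i$ and $1-a_i\leq L-z_i$. Hence
\[
g_i^0\in\mathcal J_i\triangleq\big[\max\{z_i-1,0\},\ \min\{z_i,L-1\}\big].
\]
Both endpoints of $\mathcal J_i$ are nondecreasing in $i$.

Spread the mass $W_{ij}$ uniformly over $[c_{j-1},c_j)$ for each $j$. This gives a density bounded by $1$, with mass $a_i$ on $[0,z_i)$ and mass $1-a_i$ on $[z_i,L)$. By part 3 of Lemma~\ref{lem:basic}, the function $z\mapsto\tau(r_i,t(z))$ is nondecreasing on $[0,z_i)$ and nonincreasing on $[z_i,L)$. Among such densities, its integral is therefore largest for the indicator of $[z_i-a_i,z_i+1-a_i)$. So $\sum_jW_{ij}\tau(r_i,t_j)\leq\Gamma_i(g_i^0)$, and
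\begin{equation}\label{eq:step1}
D_f(\bW)\leq\sum_ip_{2i}\Gamma_i(g_i^0).
\end{equation}

\emph{Step 2: two properties of $\Gamma_i$.} First, $\Gamma_i$ is concave on $\mathcal J_i$. Indeed, it is continuous and piecewise linear, with derivative $\tau(r_i,t(g+1))-\tau(r_i,t(g))$. In the interior of $\mathcal J_i$ we have $g<z_i<g+1$, so this derivative is nonincreasing. Second,
\[
\Gamma_i(g)=r_iA(g)+B(g),\qquad A(g)=\int_g^{g+1}f'(t(z))\,dz,
\]
where $A$ is nondecreasing and neither $A$ nor $B$ depends on $i$.

\emph{Step 3: making the scores monotone.} Let $\iota:[0,1)\to\mathcal X$ be the nondecreasing step function that equals $i$ on an interval $\mathcal I_i$ of length $p_{2i}$. Let $G^0(v)=g^0_{\iota(v)}$, and let $G$ be the nondecreasing rearrangement of $G^0$. Rearrangement preserves pointwise inequalities and fixes nondecreasing functions. Hence $G(v)\in\mathcal J_{\iota(v)}$ for almost every $v$. Let $g_i$ be the average of $G$ over $\mathcal I_i$. Then $g_i\in\mathcal J_i$ and $g_1\leq\dots\leq g_M$, so \eqref{eq:cg} holds. Moreover,
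\begin{align*}
\sum_ip_{2i}\Gamma_i(g_i^0)&=\int_0^1\big[r_{\iota(v)}A(G^0(v))+B(G^0(v))\big]dv\\
&\leq\int_0^1\big[r_{\iota(v)}A(G(v))+B(G(v))\big]dv
=\sum_i\int_{\mathcal I_i}\Gamma_i(G(v))\,dv\leq\sum_ip_{2i}\Gamma_i(g_i).
\end{align*}
The first inequality is the rearrangement inequality: $r_{\iota(v)}$ is nondecreasing, $A\circ G$ is the nondecreasing rearrangement of $A\circ G^0$, and the integral of the $B$ term is unchanged. The second is Jensen's inequality on $\mathcal J_i$.

Together with \eqref{eq:step1} and \eqref{eq:T}, this gives
\[
D_f(\bW)\leq T(\bW(\bc,\bg))\leq D_f(\bW(\bc,\bg)).
\]
The construction of $\bc$ and $\bg$ did not involve $f$. By Proposition~\ref{prop:known}, $\bW(\bc,\bg)$ dominates $\bW$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: rounding.} Let $\xi$ and $\zeta$ be uniform on $(0,\theta)$ and $(\theta,1)$, respectively, and define
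\[
\rho(z)=\theta\lceil z-\xi\rceil+(1-\theta)\lceil z-\zeta\rceil ,
\]
omitting the first term if $\theta=0$. Every realization of $\rho$ is nondecreasing and satisfies $\rho(z+1)=\rho(z)+1$. It takes values in the grid $\mathcal G=\mathbb Z+\{0,\theta\}$ and fixes every point of $\mathcal G$, including $0$, $L-1$ and $L$. Thus applying $\rho$ to all coordinates of $(\bc,\bg)$ preserves \eqref{eq:cg}. Also,
\[
\mathbb E\rho(z)=\int_0^1\lceil z-v\rceil\,dv=z .
\]
By monotonicity, $\rho$ commutes with $\min$ and $\max$, and $\mathbb E(\rho(a)-\rho(b))^+=(a-b)^+$ for all real $a,b$. So \eqref{eq:window} gives
\begin{equation}\label{eq:average}
\bW(\bc,\bg)=\mathbb E\,\bW(\rho(\bc),\rho(\bg)).
\end{equation}
The right side is a finite convex combination of window mechanisms whose scores and cut points lie in $\mathcal G$. We call these grid mechanisms.

\emph{Step 2: the form of a grid mechanism.} If $\theta=0$, each window $[g_i,g_i+1)$ coincides with one of the $k$ nonempty segments. Since $\bg$ is nondecreasing, the mechanism is a $k$-quantizer up to zero columns.

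Let $\theta>0$. Then $N\geq k+1$, so $d\leq k$. The grid cuts $[0,L)$ into $2k+1$ slots, of lengths $\omega_1,\dots,\omega_{2k+1}$, and each window is the union of two consecutive slots. Let $s_m$ be the number of inputs whose window begins with one of the first $m$ slots. Slot $m$ lies in the window of $i$ exactly when $s_{m-2}<i\leq s_m$. The mechanism that reports the slot therefore has the columns \eqref{eq:columns}.

A nonempty segment $[c_{j-1},c_j)$ has length at most $1$, so it consists of one slot or of two consecutive slots. There are at most $N$ nonempty segments, so at least $d$ of them consist of two slots. Keep $d$ of these and split the others into single slots. The result belongs to $\mathcal V_d$ and dominates the grid mechanism.

\emph{Step 3: part 3.} If $\theta=0$, a $k$-quantizer is feasible because $k=L\leq N$. If $\theta>0$, a member of $\mathcal V_d$ is feasible because it has $2k+1-d\leq N$ columns and $\Lambda\leq\sum_m\omega_m=L$.

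Now let $\bW$ be any feasible mechanism. By Theorem~\ref{thm:window}, $u(\bW)\leq u(\bW(\bc,\bg))$ for some window mechanism. By \eqref{eq:average} and quasi-convexity, some grid mechanism has at least this utility. By Step 2, so does a $k$-quantizer if $\theta=0$, or a member of $\mathcal V_d$ if $\theta>0$.

\emph{Step 4: part 2.} The function $D_f$ is convex by Lemma~\ref{lem:basic} and respects domination. So part 3 gives the first equality in \eqref{eq:exact}.

We claim that $F_m^h(a,b)$ is the largest total value of $\phi$ obtainable from $\bv_1,\dots,\bv_m$ with exactly $h$ disjoint consecutive pairs merged, over all thresholds with $s_{m-1}=a$ and $s_m=b$. This follows by induction on $m$. Either $\bv_m$ stands alone or it is merged with $\bv_{m-1}$. These are the two terms of \eqref{eq:dp}, with $a'=s_{m-2}$ and $a''=s_{m-3}$. Taking $m=2k+1$ gives the second equality in \eqref{eq:exact}.

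There are $O(k(d+1)M^2)$ states, each with $O(M^2)$ candidates. Each candidate is computed from the prefix sums of $\bp_1$ and $\bp_2$ with one evaluation of $f$. Backtracking recovers an optimal mechanism.

\emph{Step 5: part 1.} For $\theta=0$, part 3 gives $U_N(L)=Q_k$. For $\theta>0$ and $\bV\in\mathcal V_d$, subadditivity gives
\[
D_f(\bV)\leq\theta\sum_{m\text{ odd}}\phi(\one_{(s_{m-2},s_m]})+(1-\theta)\sum_{m\text{ even}}\phi(\one_{(s_{m-2},s_m]})\leq\bar Q(L).
\]
This proves \eqref{eq:bound}. By padding with zero columns, $D_f(\bW)\leq\bar Q(L)$ holds for every mechanism with $\Lambda(\bW)\leq L$, whatever its number of columns.

Conversely, take the columns of an optimal $k$-quantizer scaled by $1-\theta$, together with those of an optimal $(k+1)$-quantizer scaled by $\theta$. This mechanism has at most $2k+1$ columns, satisfies $\Lambda\leq L$, and has utility $\bar Q(L)$.

It remains to show that $M+1$ columns also suffice. Consider the following linear program, indexed by the nonempty subsets of $\mathcal X$ and analogous to the one in \cite{Kairouz}:
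\begin{equation}\label{eq:lp}
\max\Big\{\sum_{\cS}x_{\cS}\,\phi(\one_{\cS}):\ \sum_{\cS}x_{\cS}\one_{\cS}=\one_{\mathcal X},\ \ \sum_{\cS}x_{\cS}\leq L,\ \ x_{\cS}\geq0\Big\}.
\end{equation}
A feasible point defines a mechanism with columns $x_{\cS}\one_{\cS}$ and $\Lambda\leq L$, and the mechanism just constructed supplies a feasible point of value $\bar Q(L)$. Hence \eqref{eq:lp} has value $\bar Q(L)$ for every $L\geq1$. It has $M+1$ constraints besides nonnegativity, so a basic optimal solution has at most $M+1$ nonzero variables.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}
\begin{proof}
Call $\bW$ optimal if $\Lambda(\bW)\leq L$ and $D_f(\bW)=\bar Q(L)$. Deleting zero columns and adding proportional columns changes neither $\Lambda$ nor $D_f$. A mechanism of the stated form has columns $x_{\cS}\one_{\cS}$, where $x_{\cS}$ is the probability that $\cS$ is a cell of the random partition. Its $\Lambda$ is the expected number of cells, and its utility is the expected utility of the partition. Hence it is optimal. We now prove the converse.

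\emph{Step 1: an exchange property.} Let $\bV$ be optimal, with no zero column and with ratios $t_j$. We claim that
\begin{equation}\label{eq:exchange}
V_{ij}>0,\ V_{ij'}=0\quad\Longrightarrow\quad\tau(r_i,t_j)>\tau(r_i,t_{j'})\ \text{ or }\ t_j=t_{j'}=r_i .
\end{equation}
Suppose that $\tau(r_i,t_j)\leq\tau(r_i,t_{j'})$. Obtain $\bV'$ by moving a small positive mass in row $i$ from column $j$ to column $j'$. No column maximum increases, so
\[
\bar Q(L)\geq D_f(\bV')\geq T(\bV')\geq T(\bV)=\bar Q(L).
\]
Equality holds throughout. By part 4 of Lemma~\ref{lem:basic}, column $j'$ of $\bV'$ still has ratio $t_{j'}$, which forces $r_i=t_{j'}$. Then $T(\bV')=T(\bV)$ gives $\tau(r_i,t_j)=\tau(r_i,t_{j'})=f(r_i)$, so $t_j=r_i$ by strict convexity.

\emph{Step 2: layers are intervals.} Let $\bW$ be optimal, and split its nonzero columns into layers. The result $\bV$ has columns $x_j\one_{\cS_j}$ with ratios $t_j$. By Lemma~\ref{lem:basic} and \eqref{eq:bound}, $\bV$ is optimal, and all layers of any one column of $\bW$ have the same ratio.

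Suppose that $a<i<b$, with $a,b\in\cS_j$ and $i\notin\cS_j$. Assume $t_j\leq r_i$; the other case is symmetric, with $a$ in place of $b$. Consider any $j'$ with $i\in\cS_{j'}$. By \eqref{eq:exchange}, either $\tau(r_i,t_{j'})>\tau(r_i,t_j)$ or $t_{j'}=t_j$. In both cases $t_{j'}\geq t_j$, by part 3 of Lemma~\ref{lem:basic}. Hence $\tau(r,t_{j'})-\tau(r,t_j)$ is nondecreasing in $r$, and so
\[
\tau(r_b,t_{j'})\geq\tau(r_b,t_j).
\]
If $b\notin\cS_{j'}$, then \eqref{eq:exchange} applied to row $b$ would give $t_j=r_b$, contradicting $t_j\leq r_i<r_b$. Thus every layer containing $i$ also contains $b$. Since $\cS_j$ contains $b$ but not $i$, row $b$ sums to at least $1+x_j$, which is impossible. So every $\cS_j$ is an interval.

\emph{Step 3: each column is one layer.} Suppose that $t_j=t_{j'}$ and $i\in\cS_j\setminus\cS_{j'}$. By \eqref{eq:exchange}, $r_i=t_{j'}$. But $t_{j'}$ lies between the smallest and largest likelihood ratios in the interval $\cS_{j'}$, and the likelihood ratios are strictly increasing. So $i\in\cS_{j'}$, a contradiction. Hence layers with equal ratios have equal supports, and each nonzero column of $\bW$ is a single layer.

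After adding proportional columns, we may therefore assume that $\bW$ has columns $x_j\one_{\cS_j}$, with $x_j>0$, intervals $\cS_j$ and ratios $t_1<t_2<\cdots$. Splitting a cell into two nonempty intervals strictly increases the utility, so $Q_1<\dots<Q_M$. Thus $\bar Q$ is strictly increasing on $[1,M]$, and optimality forces $\sum_jx_j=\Lambda(\bW)=L$.

\emph{Step 4: the random partition.} For each $i$, the indices $j$ with $i\in\cS_j$ are consecutive. Otherwise there are $j<j'<j''$ with $i\in\cS_j\cap\cS_{j''}$ and $i\notin\cS_{j'}$. Then \eqref{eq:exchange} gives $\tau(r_i,t_{j'})<\min\{\tau(r_i,t_j),\tau(r_i,t_{j''})\}$, contradicting part 3 of Lemma~\ref{lem:basic}.

Cut $[0,L)$ into consecutive half-open segments of lengths $x_1,x_2,\dots$. For $v\in[0,1)$, let $\mathcal P_v$ consist of those $\cS_j$ whose segment meets $v+\mathbb Z$. The segments with $i\in\cS_j$ form a half-open interval of length $1$, which contains exactly one point of $v+\mathbb Z$. So $\mathcal P_v$ is a partition of $\mathcal X$ into intervals. Since $x_j\leq1$, it has $k+1$ cells if $v<\theta$ and $k$ cells otherwise.

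For uniform $v$, the set $\cS_j$ belongs to $\mathcal P_v$ with probability $x_j$. Thus $\bW$ releases the cell of $\mathcal P_v$ containing $X$, and
\[
\int_0^1D_f(\mathcal P_v)\,dv=D_f(\bW)=\theta Q_{k+1}+(1-\theta)Q_k .
\]
It follows that $\mathcal P_v$ is an optimal $(k+1)$-quantizer for almost every $v<\theta$, and an optimal $k$-quantizer for almost every $v\geq\theta$. This is the stated form.

For the last assertion, let $\theta>0$. An optimal mechanism has a column for each cell of at least one optimal quantizer of each size. Conversely, any one such pair of quantizers gives an optimal mechanism with one column per distinct cell.
\end{proof}

\subsection{Proof of Corollary \ref{cor:utility}}\label{app:utility}
\begin{proof}
By Lemma~\ref{lem:basic}, $\delta$ is nonnegative, positively homogeneous and superadditive. It is therefore nondecreasing in each entry. Every mechanism $\bV$ satisfies
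\[
D_f(\mathbf I)-D_f(\bV)=\sum_j\delta(\bV_j).
\]
The mechanism in the statement has $\Lambda=L$ and total loss $\delta((M-L)\be_i+\be_j)$. It remains to show that no feasible mechanism has a loss below the minimum in \eqref{eq:high}.

This is clear for $L=M$. For $L=M-1$, some $(M-1)$-quantizer is optimal by Theorem~\ref{thm:main}. One of its cells contains two symbols $i,i+1$, so its loss is at least $\delta(\be_i+\be_{i+1})$.

Now let $M-1<L<M$, so that $d=k=M-1$ and $1-\theta=M-L$. By Theorem~\ref{thm:main} it suffices to consider $\bV\in\mathcal V_k$. Each merged pair contains exactly one of the $k$ even columns in \eqref{eq:columns}, so every even column is merged with a neighbor. The supports of the even columns partition $M$ symbols into at most $M-1$ intervals. Hence $(s_{m-2},s_m]$ contains two symbols $i,i+1$ for some even $m$.

If $s_{m-1}\neq i$, then rows $i$ and $i+1$ of $\bV$ are equal, and
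\[
\sum_j\delta(\bV_j)\geq\sum_jV_{ij}\,\delta(\be_i+\be_{i+1})\geq\delta\big((1-\theta)\be_i+\be_{i+1}\big).
\]
If $s_{m-1}=i$, then
\[
\bv_{m-1}+\bv_m\geq\be_i+(1-\theta)\be_{i+1},\qquad\bv_m+\bv_{m+1}\geq(1-\theta)\be_i+\be_{i+1},
\]
and one of these two sums is a column of $\bV$. In both cases the loss is at least the minimum in \eqref{eq:high}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:interactive}}\label{app:interactive}
\begin{proof}
Write $L_\epsilon=(L-\epsilon)/(1-\epsilon)=1+(L-1)/(1-\epsilon)$.

\emph{Achievability.} Fix $0<\epsilon'<\epsilon$. With probability $\epsilon'$, the analyst stops the protocol at once and declares $H_2$. Otherwise each respondent applies a mechanism with $\Lambda\leq L_{\epsilon'}$ and utility $\bar Q(L_{\epsilon'})$, which exists by Theorem~\ref{thm:main}. The analyst then runs the best test with type-I error at most $\epsilon-\epsilon'$.

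Under either hypothesis, the channel from $X_m$ to $\Pi$ has $\Lambda\leq\epsilon'+(1-\epsilon')L_{\epsilon'}=L$. The overall type-I error is at most $\epsilon$. By the Chernoff--Stein lemma, the type-II exponent is $\bar Q(L_{\epsilon'})$. Let $\epsilon'\uparrow\epsilon$ and use the continuity of $\bar Q$.

\emph{Converse.} Apply linear programming duality to \eqref{eq:lp}, with $L_\epsilon$ in place of $L$. We obtain $\alpha_1,\dots,\alpha_M\in\mathbb R$ and $\lambda\geq0$ such that $\phi(\one_{\cS})\leq\sum_{i\in\cS}\alpha_i+\lambda$ for all nonempty $\cS$, and
\begin{equation}\label{eq:dualvalue}
\sum_i\alpha_i+\lambda L_\epsilon=\bar Q(L_\epsilon).
\end{equation}
Splitting a column into layers gives
\begin{equation}\label{eq:dual}
\phi(\bw)\leq\sum_i\alpha_iw_i+\lambda\max_iw_i\qquad\text{for all }\bw\geq\mathbf 0 .
\end{equation}

Consider an $l$-private protocol with type-I error at most $\epsilon$. Given the data, a transcript $\pi$ occurs exactly when each party's own randomness is consistent with that party's messages in $\pi$. These events are independent, so
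\[
\Pr\{\Pi=\pi\mid X^n=x^n\}=\kappa_0(\pi)\prod_{m=1}^n\kappa_m(\pi,x_m)
\]
for some nonnegative functions $\kappa_m$. The law of $\Pi$ under $H_\nu$ is therefore
\[
P_\nu(\pi)=\kappa_0(\pi)\prod_m\mu_{\nu m}(\pi),\qquad\mu_{\nu m}(\pi)=\sum_ip_{\nu i}\kappa_m(\pi,i).
\]
Since $\bp_1$ and $\bp_2$ have full support, $P_1$ and $P_2$ have the same support. We restrict $\pi$ to it.

Let $\bw^{m,\pi}$ be the column with entries $w_i^{m,\pi}=\Pr\{\Pi=\pi\mid X_m=i\}$, computed under $H_1$. It is proportional to $\kappa_m(\pi,\cdot)$, so its ratio is $\mu_{1m}(\pi)/\mu_{2m}(\pi)$. Also $\bp_1\bw^{m,\pi}=P_1(\pi)$. Consequently,
\[
\sum_m\phi(\bw^{m,\pi})=P_1(\pi)\log\frac{P_1(\pi)}{P_2(\pi)} .
\]
Let $\cA$ be the set of transcripts that end with the decision $H_1$, and let $\gamma=P_1(\cA)\geq1-\epsilon$. The log-sum inequality and \eqref{eq:dual} give
\begin{equation}\label{eq:logsum}
\gamma\log\frac{\gamma}{P_2(\cA)}\leq\sum_m\sum_{\pi\in\cA}\sum_i\alpha_iw_i^{m,\pi}+\lambda\sum_m\sum_{\pi\in\cA}\max_iw_i^{m,\pi}.
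\end{equation}

For the first term, put $\psi(i)=\alpha_i/p_{1i}$. Under $H_1$ the variables $\psi(X_m)$ are i.i.d., with mean $\sum_i\alpha_i$ and a finite variance $\sigma^2$ that depends on neither $n$ nor the protocol. The first term equals the expectation below, and the Cauchy--Schwarz inequality bounds it:
\[
\mathbb E_{H_1}\Big[1\{\Pi\in\cA\}\sum_m\psi(X_m)\Big]\leq\gamma n\sum_i\alpha_i+\sigma\sqrt{\gamma n}.
\]
For the second term, privacy gives $\sum_\pi\max_iw_i^{m,\pi}\leq L$, and $\max_iw_i^{m,\pi}\geq P_1(\pi)$ for every $\pi$. Hence
\[
\sum_{\pi\in\cA}\max_iw_i^{m,\pi}\leq L-(1-\gamma)=\gamma\Big(1+\frac{L-1}{\gamma}\Big)\leq\gamma L_\epsilon .
\]
Insert both bounds into \eqref{eq:logsum}, divide by $\gamma$, and use \eqref{eq:dualvalue}:
\[
-\log P_2(\cA)\leq n\bar Q(L_\epsilon)+\sigma\sqrt{\frac{n}{1-\epsilon}}+\log\frac1{1-\epsilon}.
\]
Here $P_2(\cA)$ is the type-II error probability, and the right side does not depend on the protocol. Dividing by $n$ and letting $n\to\infty$ completes the proof.
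\end{proof}

\end{document}
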